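# A SQUARE-ROOT LAW FOR IRREVOCABLE PRUNING IN PROBABILISTIC BRANCH AND BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how reliably a branch-and-prune search can preserve the concentration of top-$\delta$ solutions in its remaining region. We study rules that follow a fixed equal-volume partitioning scheme, draw at most $N$ uniform points per subregion per iteration, keep at most $W$ subregions, and never backtrack. The objective is any measurable function, evaluated without noise. For $\delta,\varepsilon\le 1/2$ and $\varepsilon\sqrt{N\delta}\ge2$, the minimax probability that the concentration ever falls to $(1-\varepsilon)\delta$ is $\exp(-\Theta(W\varepsilon\sqrt{N\delta}))$, up to constants depending only on the branching factor. A small error rate $\alpha$ therefore needs order $\ln^2(1/\alpha)$ points, whereas probabilistic branch and bound starts with order $\ln(1/\alpha)$. Conversely, one such sample size suffices for any number of iterations. For bisection with one retained subregion and rules that ignore sample coordinates, we also find the exact constant in the exponent.

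## 1 INTRODUCTION

A designer who optimizes a black-box model often wants a region in which good solutions are common. Partition-based methods produce one by repeatedly dividing the feasible set and discarding parts of it. Each decision rests on a finite sample, and a discarded part is lost unless the method backtracks, as nested partitions does (Shi and Ólafsson 2000).

Zabinsky, Wang, Prasetio, Ghate, and Yen (2011) proposed probabilistic branch and bound (PBnB), which never backtracks. They measure the remaining region by its *concentration*, the fraction of it lying in the best $\delta$-fraction of the feasible set. Their Theorem 4 states that a pruning step does not lower the concentration, with probability above $1-2\alpha$, provided the incumbent has not yet reached the target set. Without noise, the proof of their Proposition 2 shows that this proviso fails in the first iteration with probability at least $1-\alpha$. They note that the concentration may fall afterwards, but do not bound the fall.

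We ask what can be guaranteed for the whole run. PBnB itself can lose concentration at every iteration (Proposition 1). With its sample sizes, no rule of fixed width can protect even a fixed fraction of the initial concentration at a small error rate $\alpha$ (Theorem 2). A rule that counts good points matches this lower bound, with no growth of the sample size across iterations (Theorem 5 and Corollary 6). Theorem 8 gives the exact exponent for coordinate-blind bisection. All results concern uniform sampling and a fixed partitioning scheme, and are worst-case over objectives with no smoothness assumption.

The square root has a simple origin. Put $s=\varepsilon\sqrt{N\delta}$. One mistake that loses a fraction $\varepsilon$ of the concentration has probability about $e^{-s^2}$. The same loss spread over $m$ barely detectable mistakes has probability about $e^{-m-s^2/m}$, which is largest near $m=s$.

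Later versions of PBnB bound the volume that is wrongly pruned or maintained (Zabinsky and Huang 2020; see also Huang et al. 2022). They tighten the error level with depth and do not limit the number of undecided subregions. Our counting rule is a form of Monte Carlo beam search (Cazenave 2012). For search guided by $N$ rollouts per step, Lerer et al. (2020) bound the expected loss by order $K/\sqrt N$ over $K$ steps. He et al. (2026) analyze particular beam searches under a gap assumption, with sample sizes that grow with the horizon. Qian et al. (2026) give lower bounds for irreversible elimination at a single frontier. We know of no earlier matching bounds for the loss accumulated over unboundedly many pruning steps.

Two ideas come from elsewhere. Gong and Sellke (2023) showed that selecting a top-quantile arm from an infinite reservoir with budget $N$ fails with probability $\exp(-\Theta(N/\ln^2N))$. Slowly deteriorating data and the Fisher distance appear in their work as in ours, although their problem has no nested decisions and a different rate. Ball, Fink, and Bowler (2003) observed that a noisy comparison behaves approximately like a thermal acceptance rule. Lemmas 4 and 7 are rigorous inequalities in that spirit.

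Section 2 defines the rules, Section 3 contains the analysis, Section 4 evaluates the exact constant in an example, and Section 5 concludes.

## 2 PRUNING RULES

Let $S\subset\mathbb R^d$ be a box with uniform probability measure $\nu$, and let $f:S\to\mathbb R$ be a measurable function to be minimized. A fixed scheme divides $S$, and recursively each resulting *subregion*, into $M\ge2$ boxes of equal volume. For $0<\delta<1$, the target threshold and target set are

$$y(\delta)=\inf\{y:\nu(f\le y)\ge\delta\},\qquad L(\delta)=\{f\le y(\delta)\}.$$

Thus $\nu(f<y(\delta))\le\delta\le\nu(L(\delta))$.

A **$(W,N)$-rule** starts with the list $\{S\}$. At iteration $k\ge1$ it splits every listed subregion and receives $N$ new independent uniform points from each child, with their exact values. It then keeps between $1$ and $W$ children. Its decision may be randomized and may use all coordinates and values seen so far. This covers the reuse of old points, and sequential sampling under the cap $N$.

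If $A_k$ is the union of the subregions kept, the concentration is

$$C_k=\nu(A_k\cap L(\delta))/\nu(A_k).$$

For $0<\varepsilon<1$, the minimax risk is

$$\mathcal R(W,N)=\inf_{(W,N)\text{-rules}}\ \sup_f\ P\big(C_k\le(1-\varepsilon)\delta\text{ for some }k\big).\tag{1}$$

Without noise or ties, PBnB keeps only the subregion containing the best sampled value, so $W=1$. At iteration $k$ it tops up the sample in each subregion to size

$$N_k=\left\lceil\frac{\ell_k}{-\ln(1-\delta)}\right\rceil,\qquad \ell_k=\ln(2^k/\alpha).\tag{2}$$

We let it run without a stopping tolerance. The following rule will attain the optimal order in (1).

**Counting Rule**

**Step 0: Initialize.** Choose $\delta,\varepsilon,W,N$ and start with the list $\{S\}$.

**Step 1: Branch.** Split every listed subregion, obtaining $n$ children. If $n\le W$, keep all of them and repeat this step as the next iteration.

**Step 2: Calibrate (first visit only).** Draw $N$ points from each child. Let $\hat y$ be the $\lceil(1-\varepsilon/4)\delta nN\rceil$-th smallest value.

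**Step 3: Count.** Draw $N$ fresh points from each child. A point is a *hit* if its value is at most $\hat y$ and an independent fair coin shows heads.

**Step 4: Prune.** Keep the $W$ children with the most hits, breaking ties uniformly at random. Return to Step 1.

This is a $(W,2N)$-rule. The coins serve only to keep hit probabilities at most $1/2$ in the proof.

## 3 PERFORMANCE ANALYSIS

We first give an example for PBnB and a lower bound for all rules. We then analyze the counting rule, and finally compute the exact exponent in a restricted class.

### 3.1 Limits of Pruning

**Proposition 1** *Let $0<\delta,\alpha\le1/2$. There is an $f$ with atomless value distribution on which noise-free PBnB has $C_k=\delta/\sqrt{\ell_k}$ for all $k\ge1$, with probability at least $1-\sum_{k\ge1}e^{-\sqrt{\ell_k}/2}$. This bound tends to $1$ as $\alpha\to0$.*

*Proof.* Fix nested subregions $\sigma_k$ of depth $k$, with $\sigma_0=S$. Put $c_0=\delta$ and $c_k=\delta/\sqrt{\ell_k}$. Choose $G_k\subset\sigma_{k-1}\setminus\sigma_k$ of measure $M^{1-k}c_{k-1}-M^{-k}c_k$, which is possible because $c_k<c_{k-1}\le1/2$. Give $f$ atomless values in $(2^{-k},2^{1-k})$ on $G_k$, and in $(2,3)$ outside $G=\bigcup_k G_k$. Then $L(\delta)=G$ up to a null set, and $\sigma_k$ has concentration $c_k$.

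PBnB's sample in a depth-$k$ subregion can be realized as the first $N_k$ terms of a single i.i.d. uniform sequence that fall there. If the sample of $\sigma_k$ meets $G$, it contains a value below $2^{-k}$, so $\sigma_k$ beats its siblings. Since $N_k\ge\ell_k/(2\delta)$, this fails with probability at most $e^{-N_kc_k}\le e^{-\sqrt{\ell_k}/2}$. A union bound and dominated convergence finish the proof. ∎

Proposition 1 exploits the use of the best sampled value. The next result holds for every decision criterion, even when the distribution of objective values is known.

**Theorem 2** *Let $0<\delta\le1/2$, $0<\varepsilon<1$, and $w=\lceil\log_MW\rceil$. Let $m\ge2$ and $K\ge w+m$ be integers. Consider any rule of width $W$ that draws at most $N$ points per subregion in each of its first $w+m$ iterations. There is an $f$, with values uniformly distributed on $[0,1]$ under $\nu$, such that*

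$$P\big(C_K=(1-\varepsilon)\delta\big)\ge\frac12\exp\left(-M^w\left[2m\ln(eM)+\frac{24\,\varepsilon^2N\delta}{(1-\varepsilon)m}\right]\right).\tag{3}$$

*Proof.* Put $V=M^w$. Enlarge the rule's lists, by a fixed convention that keeps them nested, so that they contain all subregions through iteration $w$ and exactly $V$ subregions afterwards. The rule ignores points from added subregions. Let $B_j$ be the union of the enlarged list after iteration $w+j$, so $B_0=S$ and $\nu(B_j)=M^{-j}$. There are $\binom{MV}{V}^m\le(eM)^{Vm}$ possible *paths* $(B_1,\dots,B_m)$.

*A fictitious run.* Let $F_p$ be the distribution with density $p/\delta$ on $[0,\delta)$ and $(1-p)/(1-\delta)$ on $[\delta,1)$. Put $h=\varepsilon\delta/m$ and $p_j=\delta-jh$. Feed the rule values that are independent of the points, with law $F_\delta$ through iteration $w$ and law $F_{p_{j-1}}$ in iteration $w+j$. Fix a most likely path of this run.

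That path specifies in advance which subregions are sampled in the first $w+m$ iterations. Let $P_0$ be the product law of these point–value pairs and the rule's random seed. Let $\mathcal E$ be the event that the rule, given these data, follows the path. Then $P_0(\mathcal E)\ge(eM)^{-Vm}$.

*A consistent model.* Define

$$q=p_{j-1}+\frac h{M-1}\ \text{ on }B_{j-1}\setminus B_j\quad(1\le j\le m),\qquad q=p_m\ \text{ on }B_m.$$

By backward induction, $q$ has mean $p_j$ on $B_j$. Its variance $v_j$ on $B_j$ satisfies $v_m=0$ and $v_{j-1}=h^2/(M-1)+v_j/M$, so $v_j\le Mh^2/(M-1)^2$. Also $(1-\varepsilon)\delta\le q\le3/4$, so $q(1-q)\ge(1-\varepsilon)\delta/4$.

Let $P_1$ be obtained from $P_0$ by giving each point $x$ an independent value with law $F_{q(x)}$. For one observation,

$$\int\left(\frac{dF_p}{dF_q}\right)^2dF_q=1+\frac{(p-q)^2}{q(1-q)}.$$

The $MVN$ points of iteration $w+j$ are evenly stratified over $B_{j-1}$. Their contribution to $\ln E_1[(dP_0/dP_1)^2]$ is therefore at most

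$$MVN\,\frac{4v_{j-1}}{(1-\varepsilon)\delta}\le\frac{16VNh^2}{(1-\varepsilon)\delta}.$$

The first $w$ iterations together have at most $MVN$ points, evenly stratified over $S$, and obey the same bound. Since $m+1\le3m/2$, the Cauchy–Schwarz inequality gives

$$P_1(\mathcal E)\ge\frac{P_0(\mathcal E)^2}{E_1[(dP_0/dP_1)^2]}\ge(eM)^{-2Vm}\exp\left(-\frac{24V\varepsilon^2N\delta}{(1-\varepsilon)m}\right).$$

*A deterministic objective.* Take $H\ge K$. On each depth-$H$ box $\tau$, $q$ has a constant value $q_\tau$. Let $t(x)\in[0,1)$ be the relative position of $x$ along the first side of $\tau$, and set

$$f(x)=F_{q_\tau}^{-1}\big((t(x)+\zeta_\tau)\bmod1\big)$$

with independent uniform shifts $\zeta_\tau$. For every choice of shifts, $f$ has law $F_{q_\tau}$ on $\tau$. Hence its law on $S$ is the uniform law $F_\delta$, and $\tau$ has concentration $q_\tau$.

When the sampled points lie in distinct depth-$H$ boxes, their values, averaged over the shifts, have the same conditional law as under $P_1$. The probability that two points share a box tends to zero as $H\to\infty$. Thus some $H$ and some shifts give $\mathcal E$ probability at least $P_1(\mathcal E)/2$. On $\mathcal E$, the set $A_K$ is a union of depth-$H$ boxes inside $B_m$, so $C_K=p_m=(1-\varepsilon)\delta$. ∎

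The schedule (2) has $N_k\delta\le\ell_k+1$. Fix $M,W,\varepsilon$ and take $m=\lceil\sqrt{\ln(1/\alpha)}\rceil$. Then every rule using this schedule fails on some objective with probability at least $\exp(-O(\sqrt{\ln(1/\alpha)}))$. As $\alpha\to0$, this exceeds every fixed positive power of $\alpha$.

### 3.2 A Matching Guarantee

When subregions are hard to tell apart, the counting rule often errs, but it is still biased toward the better ones. We show that this bias offsets the errors in an exponential moment. The first lemma concerns two binomial counts.

**Lemma 3** *For $0<a<b<1$, define $r$ and $\theta$ by $\operatorname{logit}a=\operatorname{logit}r-\theta$ and $\operatorname{logit}b=\operatorname{logit}r+\theta$. Let $X,X'$ be independent $\mathrm{Bin}(N,r)$ variables, $D=X'-X$, and $v=2Nr(1-r)$.*

*(i) The law $\mathrm{Bin}(N,a)\otimes\mathrm{Bin}(N,b)$ has density proportional to $e^{\theta D}$ with respect to the law of $(X,X')$.*

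*(ii) $E|D|\ge v/\sqrt{1+3v}$.*

*(iii) Obtain $Y,Y'$ by adding independent uniform $(0,1)$ variables to $X,X'$. If $\mathcal A=\{Y'>y_1,\ Y<y_2,\ Y<Y'\}$ has positive probability, where $y_1,y_2\in[-\infty,\infty]$, then $E[D\mid\mathcal A]\ge E|D|/2$ and $E[X'\mid\mathcal A]\ge Nr$.*

*Proof.* Part (i) follows from the binomial likelihood. For (ii), combine $ED^2=v$ and $ED^4\le v+3v^2$ with Hölder's inequality $ED^2\le(E|D|)^{2/3}(ED^4)^{1/3}$.

For (iii), apply the distribution function of $Y$ to obtain independent uniforms $u,u'$. Then $X=\xi(u)$ and $X'=\xi(u')$ with $\xi$ nondecreasing, and $\mathcal A=\{u'>u_1,\ u<u_2,\ u<u'\}$ for constants $u_1,u_2$. Given $\mathcal A$, the density of $u'$ is proportional to $1\{u'>u_1\}\min(u',u_2)$, which is nondecreasing. So $u'$ is stochastically at least uniform, proving the second claim.

Given $u'$ as well, $u$ is uniform on $(0,\min(u',u_2))$. Hence

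$$E[D\mid\mathcal A,u']\ge G(u')/u'\ge G(u'),\qquad G(z)=\int_0^z(\xi(z)-\xi(t))\,dt.$$

The function $G$ is nondecreasing and $\int_0^1G=E|D|/2$, which proves the first claim. ∎

The next lemma describes one pruning step.

**Lemma 4** *Let $W<n\le MW$, and let $x_1,\dots,x_n\in[0,1/2]$ have mean $p\ge1/N$. Let $\mathbf T$ index the $W$ largest of independent counts $X_l\sim\mathrm{Bin}(N,x_l)$, with ties broken uniformly. Write $x(T)=\sum_{l\in T}x_l$. Then*

$$E\,e^{-\lambda(x(\mathbf T)-Wp)}\le1,\qquad\lambda=\frac1{240}\sqrt{\frac N{Mp}}.$$

*Proof.* Break ties by adding independent uniforms, as in Lemma 3. Write $P(T)=P(\mathbf T=T)$. Suppose $i\in T$, $j\notin T$, and $x_i\le x_j$, and let $T'$ be $T$ with $i$ replaced by $j$. We claim that

$$P(T')/P(T)\ge e^{\lambda(x_j-x_i)}.\tag{4}$$

If $x_i=x_j$, this holds by symmetry. Otherwise replace $x_i,x_j$ by $a=(3x_i+x_j)/4$ and $b=(x_i+3x_j)/4$. By stochastic monotonicity, this can only decrease the ratio. Take $r,\theta$ from Lemma 3. Since $b\le3a\le3r$,

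$$\theta\ge\tfrac12\ln(b/a)\ge\frac{b-a}{2b}\ge\frac{x_j-x_i}{12r}.$$

Let $P_r$ denote the law when both $X_i$ and $X_j$ have parameter $r$, and put $D=X_j-X_i$. Note that $D\ge0$ when $\mathbf T=T'$. By Lemma 3(i), symmetry in $i,j$, and Jensen's inequality, the ratio is at least

$$\frac{E_r[e^{\theta D}\mid T']}{E_r[e^{-\theta D}\mid T']}\ge\exp\big(\theta E_r[D\mid T']\big).$$

It therefore suffices to prove

$$E_r[D\mid T']\ge\frac r{20}\sqrt{\frac N{Mp}}.\tag{5}$$

Given the other perturbed counts, the event $\{\mathbf T=T'\}$ is either null or of the form $\mathcal A$ in Lemma 3(iii). If $r\le32Mp$, then $v\ge Nr$ and Lemma 3 give

$$E_r[D\mid T']\ge\frac{Nr}{2\sqrt{1+3Nr}}\ge\frac{Nr}{2\sqrt{97MNp}},$$

which implies (5).

Now suppose $r>32Mp$. Since $r\le x_j\le MWp$, we have $W>32$. Put $Q=MWNp$. Let $\mathcal B$ be the event that every count in $T'\setminus\{j\}$ exceeds $Nr/2$. On $\mathcal B$, the sum $Z$ of these counts exceeds $8Q$. As $Ee^Z\le e^{2Q}$, we get $P_r(\mathcal B)\le e^{-6Q}$.

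Under $P_r$ the parameters are at most $1/2$ and sum to at most $2MWp$. The event that all counts vanish therefore shows that

$$P_r(T')\ge\binom nW^{-1}e^{-4Q}\ge e^{-5Q}.$$

Thus $P_r(\mathcal B\mid T')\le1/2$. Outside $\mathcal B$, selection of $T'$ forces $X_i\le Nr/2$, while the conditional mean of $X_j$ is at least $Nr$ by Lemma 3(iii). Hence $E_r[D\mid T']\ge Nr/4$, which implies (5) because $Np\ge1$. This proves (4).

Finally, sort the $x_l$ increasingly. The $W$-subsets, written as increasing sequences and ordered coordinatewise, form a distributive lattice. Under the uniform measure on a finite distributive lattice, increasing functions are nonnegatively correlated (Fortuin, Kasteleyn, and Ginibre 1971). Both $e^{\lambda x(T)}$ and, by (4), $P(T)e^{-\lambda x(T)}$ are increasing. With Jensen's inequality,

$$1=\sum_TP(T)\ge E e^{-\lambda x(\mathbf T)}\cdot\binom nW^{-1}\sum_Te^{\lambda x(T)}\ge Ee^{-\lambda x(\mathbf T)}\,e^{\lambda Wp}.\qquad∎$$

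Lemma 4 yields a supermartingale, so the error rate need not be divided among iterations.

**Theorem 5** *Let $0<\delta<1$, $0<\varepsilon\le1/2$, and $s=\varepsilon\sqrt{N\delta}\ge1$. For every measurable $f$, the counting rule satisfies*

$$P\big(C_k\le(1-\varepsilon)\delta\text{ for some }k\big)\le3\exp\left(-\frac{Ws}{2800\sqrt M}\right).\tag{6}$$

*Proof.* Assume $W\sqrt{N\delta/M}\ge1920$, since otherwise the bound exceeds one.

At calibration, the $n>W$ children cover $S$. Put $\mu=\delta nN$. The number of values at most $y(\delta)$ has mean at least $\mu$. The number strictly below $y((1-\varepsilon/2)\delta)$ has mean at most $(1-\varepsilon/2)\mu$. Both are sums of independent indicators. By the Chernoff and Bernstein bounds,

$$y((1-\varepsilon/2)\delta)\le\hat y\le y(\delta)$$

except with probability at most $2e^{-\varepsilon^2\mu/32}\le2e^{-Ws/32}$. Condition on such a $\hat y$.

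Let $p_k$ be the hit probability of a uniform point of $A_k$. Then $C_k\ge2p_k$, and before the first pruning $p_k=p_0\ge(1-\varepsilon/2)\delta/2$. Stop the process when $p_k\le p_*=(1-\varepsilon)\delta/2$. Until then,

$$Np_k\ge1,\qquad\Lambda:=\frac W{240}\sqrt{Np_k/M}\ge4.$$

At a pruning step, put $t=p_{k+1}/p_k-1$. Lemma 4 gives $Ee^{-\Lambda t}\le1$ conditionally on the past.

For $\Lambda\ge4$ and $t\ge-1$, we have

$$\exp\left(-\tfrac\Lambda2(\sqrt{1+t}-1)\right)\le1+\tfrac14(e^{-\Lambda t}-1).\tag{7}$$

Indeed, both sides equal one at $t=0$. For $t\ge0$, the left side decreases at rate at least $\frac\Lambda4e^{-t/2-\Lambda t/4}\ge\frac\Lambda4e^{-\Lambda t}$. For $t=-u\in[-1,0]$, it is at most $e^{\Lambda(u+u^2)/4}$, whose derivative in $u$ is at most $\frac\Lambda4e^{2u+\Lambda u/2}\le\frac\Lambda4e^{\Lambda u}$.

By (7), the stopped process $\exp(-\frac W{480}\sqrt{Np_k/M})$ is a nonnegative supermartingale. The maximal inequality bounds the probability of stopping by

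$$\exp\left(-\frac W{480}\sqrt{\frac NM}\,(\sqrt{p_0}-\sqrt{p_*})\right)\le\exp\left(-\frac{Ws}{1920\sqrt{2M}}\right).$$

Adding the calibration error gives (6). ∎

**Corollary 6** *If $0<\delta,\varepsilon\le1/2$ and $s=\varepsilon\sqrt{N\delta}\ge2$, then*

$$\tfrac12\,e^{-6M(5+\ln M)Ws}\le\mathcal R(W,N)\le3\,e^{-Ws/(5000\sqrt M)}.$$

*Hence, once $\ln(1/\alpha)/W$ exceeds a constant depending on $M$, the least $N$ with $\mathcal R(W,N)\le\alpha$ is*

$$\Theta\left(\frac{\ln^2(1/\alpha)}{W^2\varepsilon^2\delta}\right),$$

*with constants depending only on $M$.*

*Proof.* Apply Theorem 2 with $m=\lceil2s\rceil\le3s$ and $M^w\le MW$. Apply Theorem 5 with sample size $\lfloor N/2\rfloor\ge N/3$. The last statement follows because $\mathcal R$ is nonincreasing in $N$. ∎

Theorem 5 also tolerates noise if the threshold is relaxed. Its proof uses only that observations are independent and that a region's value distribution is the average of its children's. Suppose each evaluation returns an independent estimate that misses $f(x)$ by more than $\gamma$ with probability at most $\eta=\varepsilon\delta/2$. Run the rule on these estimates at level $\delta'=(1-\eta)\delta$, with $\varepsilon^2N\delta'\ge1$.

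The $\delta'$-quantile of the estimates is at most $y(\delta)+\gamma$. So, except with the probability (6) at level $\delta'$, the set $\{f\le y(\delta)+2\gamma\}$ always has concentration above $(1-\varepsilon)\delta'-\eta\ge(1-2\varepsilon)\delta$. The accuracy needed per point does not depend on $\alpha$, $W$, or $k$.

### 3.3 The Exact Exponent for Blind Bisection

Now let $M=2$ and $W=1$. Call a rule *blind* if it sees the $N$ fresh values from each child, and remembers all past values, but never sees coordinates. Let $\mathcal R^\circ(N)$ be the risk (1) restricted to blind rules.

Let $\rho=\rho_N(p,h)$ be the probability that a $\mathrm{Bin}(N,p+h)$ count beats an independent $\mathrm{Bin}(N,p-h)$ count, with ties decided fairly. Put

$$\chi(p)=\frac4{\sqrt{\pi p(1-p)}}.$$

**Lemma 7** *(a) For $0<h\le\min(p,1-p)$, $\operatorname{logit}\rho\ge h\sqrt N/5$.*

*For each compact $J\subset(0,1)$ and $\eta>0$, there are $h_0,\zeta>0$ such that, for all large $N$ and all $p\in J$:*

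*(b) if $0<h\le h_0$, then $\operatorname{logit}\rho\ge(1-\eta)\chi(p)h\sqrt N$;*

*(c) if $h=\zeta/\sqrt N$, then $\operatorname{logit}\rho\le(1+\eta)\chi(p)\zeta$.*

*Proof.* When $a=p-h$ and $b=p+h$ lie in $(0,1)$, Lemma 3(i) and the symmetry of $D$ give

$$\operatorname{logit}\rho=\ln Ee^{\theta|D|}-\ln Ee^{-\theta|D|}\ge\theta E|D|.\tag{8}$$

For (a), use $a=p-h/2$ and $b=p+h/2$ instead, which only decreases $\rho$. On $[a,b]$ we have $r(1-r)\ge x(1-x)/3$, so

$$\theta v=Nr(1-r)\int_a^b\frac{dx}{x(1-x)}\ge\frac{Nh}3.$$

Lemma 3(ii) and $1+3v\le5N/2$ now give (a).

For (b) and (c), return to $a=p-h$ and $b=p+h$. Put $z=\theta\sqrt v$ and $\kappa_N(t)=\ln Ee^{t|D|/\sqrt v}$. Uniformly for $r$ in compact subsets of $(0,1)$, the variable $D/\sqrt v$ is sub-Gaussian and asymptotically standard normal. Thus $\kappa_N$ and $\kappa_N'$ converge locally uniformly to $t^2/2+\ln(2\Phi(t))$ and its derivative, where $\Phi$ is the normal distribution function. Uniformly for $z\le4$, (8) becomes

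$$\operatorname{logit}\rho=g(z)+o(1)z,\qquad g(z)=\ln\frac{\Phi(z)}{\Phi(-z)}.$$

The normal hazard rate is convex on $\mathbb R$ (Sampford 1953), so $g'(z)\ge g'(0)=\sqrt{8/\pi}$. For $z\ge4$ and large $N$, convexity of $\kappa_N$ gives $\operatorname{logit}\rho\ge\kappa_N(z)\ge z\kappa_N(4)/4\ge2z$.

Finally, $\sqrt{8/\pi}\,z=(1+O(h))\chi(p)h\sqrt N$ uniformly on $J$. This proves (b). Since $g(z)/z\to\sqrt{8/\pi}$ as $z\to0$, a small $\zeta$ gives (c). ∎

**Theorem 8** *Fix $0<\delta,\varepsilon<1$ and put $c=(1-\varepsilon)\delta$. For blind rules with $M=2$ and $W=1$,*

$$\lim_{N\to\infty}\frac{-\ln\mathcal R^\circ(N)}{\sqrt N}=\int_c^\delta\chi(p)\,dp=\frac8{\sqrt\pi}\left(\arcsin\sqrt\delta-\arcsin\sqrt c\right).\tag{9}$$

*Proof.* If a random sign $\sigma$ is positive with log-odds $\beta$, then

$$Ee^{-u\sigma}=\frac{\cosh(u-\beta/2)}{\cosh(\beta/2)},\tag{10}$$

which decreases in $\beta$ for $u>0$. Fix a small $\eta>0$, and put $\bar\delta=(1+\delta)/2$ and $J=[c,\bar\delta]$.

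*Upper bound on the risk.* Use the counting rule without coins. In iteration 1, use half of the points to set $\hat y$ at the empirical $(\delta-\eta/2)$-quantile, and count with the other half. By Hoeffding's inequality, $\hat y\le y(\delta)$ and the retained hit probability satisfies $p_1\ge\delta-2\eta$, except with probability $e^{-\Omega(N)}$ uniformly in $f$.

Choose $\Psi\in C^2[0,1]$ with $0<\Psi'\le(1-\eta)^2\chi$, with equality on $[c,\delta]$, and with $\Psi'\le(1-\eta)/5$ on $[\bar\delta,1]$. Set $Z_k=e^{-\sqrt N\Psi(p_k)}$.

Suppose $p_k=p>c$ and the children have hit probabilities $p\pm h$. Put $u=\Psi'(p)h\sqrt N$. For $h\le h_0$, Lemma 7(a,b) gives $\operatorname{logit}\rho\ge(1+\eta)u$. With $B=\max|\Psi''|$, Taylor's theorem and (10) bound the conditional mean of $Z_{k+1}/Z_k$ by

$$e^{B\sqrt Nh^2}\frac{\cosh((1-\eta)u/2)}{\cosh((1+\eta)u/2)}\le\exp\left(B\sqrt Nh^2-\eta u\tanh\frac{(1-\eta)u}2\right).$$

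The subtracted term is at least $b_0\min(h\sqrt N,h^2N)$, with $b_0>0$ independent of $N,p,h$. So the mean is at most one for $h\le h_1=\min(h_0,b_0/B)$ and large $N$. For $h>h_1$, Hoeffding's inequality bounds it by

$$e^{-h_1\sqrt N\min\Psi'}+e^{-4Nh_1^2+\sqrt N\max\Psi'},$$

which is also at most one for large $N$. Thus $Z_k$, stopped when $p_k\le c$, is a supermartingale. Since $C_k\ge p_k$,

$$\mathcal R^\circ(N)\le\exp\left(-(1-\eta)^2\sqrt N\int_c^{\delta-2\eta}\chi\right)+e^{-\Omega(N)}.$$

*Lower bound on the risk.* Take $h=\zeta/\sqrt N$ from Lemma 7(c), and label $S$ by $\delta$. A subregion with label $p\in(c,\bar\delta)$ gives its children the labels $p\pm h$, in an independent, uniformly random order. Any other subregion passes its label to both children.

For a depth $K$, choose $f$ to have the law $F_p$ from Theorem 2 on each depth-$K$ subregion labeled $p$. Every subregion of depth at most $K$ with label $p$ then has value law $F_p$ and concentration $p$. For a blind rule, the laws of the first $K$ iterations are consistent as $K$ varies, so they define one process $(C_k)$.

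Suppose $C_k=p\in(c,\bar\delta)$. Given the past observations and labels, the order of the next two labels is uniform. By the Neyman–Pearson lemma, the rule keeps the better child with probability between $1-\rho$ and $\rho$. In particular, the process leaves $(c,\bar\delta)$ almost surely.

Now take $\Psi'=(1+2\eta)\chi$ and $Z_k=e^{-\sqrt N\Psi(C_k)}$. Before the exit, Lemma 7(c) and (10) show that the conditional mean of $Z_{k+1}/Z_k$ is at least

$$e^{-O(1/\sqrt N)}\,\frac{\cosh((1+3\eta)\chi(p)\zeta/2)}{\cosh((1+\eta)\chi(p)\zeta/2)}\ge1$$

for large $N$, uniformly on $J$. So $Z_k$ is a bounded submartingale, and

$$e^{-\sqrt N\Psi(\delta)}\le P(\text{exit below})\,e^{-\sqrt N\Psi(c-h)}+e^{-\sqrt N\Psi(\bar\delta)}.$$

It follows that $P(\text{exit below})\ge\exp(-(1+2\eta+o(1))\sqrt N\int_c^\delta\chi)$, uniformly over blind rules. Half of this probability is reached by some finite $K$, and some realization of the labels attains at least the average. Letting $\eta\to0$ in both bounds proves (9). ∎

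## 4 NUMERICAL ILLUSTRATION

Take $\delta=0.1$ and require the concentration to stay above $0.05$. The constant in (9) is about $0.434$, so blind bisection needs about $5.30\ln^2(1/\alpha)$ points per child, to leading order. Table 1 sets this beside the initial sample size of PBnB.

Table 1: Points per subregion for $\delta=0.1$ and $\varepsilon=1/2$.

| $\alpha$ | PBnB, $N_1$ | Leading term from Theorem 8 |
|---|---|---|
| $10^{-2}$ | 51 | 112 |
| $10^{-3}$ | 73 | 253 |
| $10^{-6}$ | 138 | 1012 |

The last column evaluates an asymptotic formula and is not a finite-sample guarantee. PBnB reuses points and so is not blind; the bound that applies to it is Theorem 2.

## 5 CONCLUSIONS

We determined the order of the best whole-run concentration guarantee for bounded-width pruning, under uniform sampling and a fixed partitioning scheme. The worst-case failure exponent grows as the square root of the sample size and linearly in the width. At fixed width, the sample size must therefore be quadratic in $\ln(1/\alpha)$, but it need not increase with the iteration.

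Several questions remain. The constants in Corollary 6 are far apart, and we do not know the exact exponent for rules that use coordinates or keep several subregions. Our lower bound does not cover nonuniform sampling, data-dependent cuts, or budgets imposed only in expectation. Its objectives are also highly irregular, so known smoothness may allow smaller samples.

## REFERENCES

Ball, R. C., T. M. A. Fink, and N. E. Bowler. 2003. "Stochastic annealing". *Physical Review Letters* 91:030201.

Cazenave, T. 2012. "Monte Carlo beam search". *IEEE Transactions on Computational Intelligence and AI in Games* 4 (1): 68–72.

Fortuin, C. M., P. W. Kasteleyn, and J. Ginibre. 1971. "Correlation inequalities on some partially ordered sets". *Communications in Mathematical Physics* 22:89–103.

Gong, X.-Y., and M. Sellke. 2023. "Asymptotically optimal pure exploration for infinite-armed bandits". arXiv:2306.01995.

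He, Q., Y. Huang, Y. Cheng, Y. Chen, and Y. Liang. 2026. "Provable test-time scaling for beam search in LLM reasoning". arXiv:2609.38672.

Huang, H., P. Maneekul, D. F. Morey, Z. B. Zabinsky, and G. Pedrielli. 2022. "A computational study of probabilistic branch and bound with multilevel importance sampling". In *Proceedings of the 2022 Winter Simulation Conference*.

Lerer, A., H. Hu, J. Foerster, and N. Brown. 2020. "Improving policies via search in cooperative partially observable games". In *Proceedings of AAAI*. arXiv:1912.02318.

Qian, T., J. Chen, Z. Sun, and L. Wang. 2026. "PAC-CF: Calibrating irreversible frontier pruning in LLM-guided search". arXiv:2604.14345.

Sampford, M. R. 1953. "Some inequalities on Mill's ratio and related functions". *Annals of Mathematical Statistics* 24 (1): 130–132.

Shi, L., and S. Ólafsson. 2000. "Nested partitions method for global optimization". *Operations Research* 48 (3): 390–407.

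Zabinsky, Z. B., and H. Huang. 2020. "A partition-based optimization approach for level set approximation: Probabilistic branch and bound". In *Women in Industrial and Systems Engineering*, edited by A. E. Smith. Springer.

Zabinsky, Z. B., W. Wang, Y. Prasetio, A. Ghate, and J. W. Yen. 2011. "Adaptive probabilistic branch and bound for level set approximation". In *Proceedings of the 2011 Winter Simulation Conference*.
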